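# Maximizers of the Spectral Objective Give Near-Optimal Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Guidance (Moreira et al., 2026) learns $K$ features per noise level by maximizing a whitened two-view correlation, and steers a diffusion model with their gradients. Its main theorem identifies the maximizers with the leading singular functions of the posterior expectation operator. This controls function values at one noise level, whereas a sampler uses gradients at all of them. We strengthen the theorem to cover those gradients. The maximum of the objective equals the gradient energy that the maximizers capture along the reverse process. After an explicit reweighting, the integrated gradient error of every unit-variance signal is at most $\sigma(1+\frac12\log 4r)$, where $\sigma$ is the first discarded singular value and $r$ is the effective rank of the discarded spectrum. Over general Gaussian noise schedules this is optimal up to a factor $2+o(1)$, while plain truncation can lose a power of $r$. We also prove dimension-free total variation guarantees for the guided sampler.

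## 1 Introduction

Conditioning a diffusion model on a signal $h$ requires the gradient of $\mathbb E[h(X_0)\mid X_t=x]$ throughout the reverse process. Moreira et al. (2026) proposed expanding this function in $K$ features shared by all signals. Their main theorem (Theorem 4.2) shows, for compactly supported data, that a self-supervised objective is maximized by the leading singular functions of the posterior expectation operator. The expansion is therefore accurate in $L^2$ at each fixed time.

Three obstacles separate this result from a guarantee for guidance. Closeness in $L^2$ does not imply closeness of gradients. The optimal subspace rotates with time, so the truncation errors do not form a martingale. Finally, the sampler divides by the truncated expansion, which can vanish.

We resolve all three without changing the training objective. Our contributions are the following.

- **A stronger variational characterization.** We prove an exact identity for the gradient energy of the maximizers and a worst-case gradient bound (Theorem 1). Neither needs compact support or an eigengap, and neither depends explicitly on the dimension.
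- **Lower bounds.** Over general Gaussian noise schedules, both the logarithm and the reweighting are necessary (Theorem 2).
- **Sampling guarantees.** The guided process approximates the conditional law in total variation, with error linear in $\sigma$ up to logarithms (Theorem 4).

## 2 Related Work

**Spectral representation learning.** The static characterization is an instance of Ky Fan's principle (Fan, 1949). Versions for self-supervised objectives appear in HaoChen et al. (2021) and Zhai et al. (2025). Zhai et al. (2024) bound $L^2$ prediction error by a trace gap. These results concern a single operator and do not involve gradients.

**Guidance by Doob transforms.** Guo et al. (2026) bound the sampling error for a fixed constraint in terms of the guidance estimation error, and learn the gradient with a separate loss. Chang et al. (2026) control gradients by adding a penalty to the regression for a fixed signal. Our features are learned with no signal and no gradient term. We know of no earlier gradient or sampling bound for them.

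**Heat flow and operator methods.** The energy identity in Lemma A.1 is known for the heat flow (Klartag and Putterman, 2023; Klartag and Ordentlich, 2024, Proposition 1.10). Lemma A.2 is a Hellmann–Feynman formula. Our reweighting is a Richardson-type extrapolation of ridge regularization, summed as in Boas's proof of Bernstein's inequality. The logarithmic lower bound adapts the Hilbert matrix example for triangular truncation (Kwapień and Pełczyński, 1970). The maximal inequalities use the log-determinant potential of Lai and Wei (1982) and Rademacher–Menshov chaining.

## 3 Preliminaries

**Diffusion models.** Let $X_0\sim p_0$ on $\mathbb R^d$, let $\bar W$ be an independent Brownian motion, and set
$$X_t=X_0+\int_0^tG_{t'}^{1/2}\,d\bar W_{t'},\qquad \Gamma_t=\int_0^tG_{t'}\,dt'.$$
The matrices $G_t\succeq0$ are deterministic and piecewise continuous. Sampling stops at a fixed time $s>0$. We assume $\Gamma_s\succ0$ and $\lambda_{\min}(\Gamma_t)\to\infty$. DDPM is the case $G=I$, after dividing by $\sqrt{\bar\alpha}$ and using $(1-\bar\alpha)/\bar\alpha$ as time. Write $p_t$ for the density of $X_t$.

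**Spectral objective.** Define $T_t:L^2(p_0)\to L^2(p_t)$ by $T_th(x)=\mathbb E[h(X_0)\mid X_t=x]$. Fix $K\ge1$. We assume that $T_s$ is compact and that the support of $p_0$ has at least $K+2$ points. Compactness holds, for example, for compactly supported priors and for Gaussian priors.

For $t\ge s$, a singular system satisfies $T_t\psi_{t,k}=\sigma_{t,k}\phi_{t,k}$, with $\sigma_{t,k}$ nonincreasing in $k$ and $k=1$ the constant mode. Put
$$\sigma=\sigma_{s,K+2}>0,\qquad r=\sigma^{-2}\sum_{k\ge K+2}\sigma_{s,k}^2\in[1,\infty].$$
Let $\tilde X_t$ be a copy of $X_t$ that is conditionally independent given $X_0$. For centered $f:\mathbb R^d\to\mathbb R^K$ with covariance $\boldsymbol\Sigma_t(f)\succ0$ under $p_t$, the objective is
$$J_t(f)=\operatorname{Tr}\big(\mathbf C_t(f)\boldsymbol\Sigma_t(f)^{-1}\big),\qquad \mathbf C_t(f)=\mathbb E[f(X_t)f(\tilde X_t)^\top].$$

**Guidance error.** For $h\in L^2(p_0)$, write $\bar h=h-\mathbb Eh$ and $\chi=\|\bar h\|$. The gradient error of a family $u=(u_t)_{t\ge s}$ is defined by
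$$\mathcal E(u;h)^2=\int_s^\infty\|\nabla T_th-\nabla u_t\|_t^2\,dt,\qquad \|v\|_t^2=\mathbb E[v(X_t)^\top G_tv(X_t)].$$
All families are jointly measurable in $(t,x)$, and singular functions are taken in their smooth versions. The letter $C$ denotes universal constants.

## 4 Variational Characterization of Guidance

### 4.1 Gradients of the Maximizers

Let $c_{t,k}=\mathbb E[h(X_0)\phi_{t,k}(X_t)]$. For $a\ge0$, define
$$u_t^a=\mathbb Eh+\sum_{k=2}^{K+1}\operatorname{sech}\!\Big(\frac a{\sigma_{t,k}}\Big)\,c_{t,k}\,\phi_{t,k}.\tag{1}$$
The case $a=0$ is the expansion of Moreira et al. For a whitened maximizer $f_t$, the reweighting multiplies their coefficient vector by the $K\times K$ matrix $\operatorname{sech}(a\,\mathbf C_t(f_t)^{-1/2})$.

**Theorem 1 (Variational characterization along the diffusion).**

**(a)** For $t\ge s$, we have $\max_fJ_t(f)=\sum_{k=2}^{K+1}\sigma_{t,k}^2$. The maximizers are exactly the bases of $\operatorname{span}\{\phi_{t,k}\}_{k=2}^{K+1}$, over all choices of singular system.

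Now take any maximizer at each $t\ge s$, together with a corresponding singular system.

**(b)** If $r<\infty$, then
$$\int_s^\infty\sum_{k=2}^{K+1}\sigma_{t,k}^2\|\nabla\phi_{t,k}\|_t^2\,dt=\max_fJ_s(f).$$
Moreover, the sum of $\mathcal E(u^0;h)^2$ over $h$ in any orthonormal basis of the centered signals equals $r\sigma^2$.

**(c)** For every $h\in L^2(p_0)$ and $a\ge0$,
$$\mathcal E(u^a;h)\le\chi\Big[a+\Big(\sum_{k\ge K+2}\sigma_{s,k}^2\operatorname{sech}^2\frac a{\sigma_{s,k}}\Big)^{1/2}\Big].\tag{2}$$
In particular, if $r<\infty$, then $\mathcal E(u^0;h)\le\chi\sigma\sqrt r$, and the choice $a=\frac\sigma2\log4r$ gives
$$\mathcal E(u^a;h)\le\chi\sigma\big(1+\tfrac12\log4r\big).\tag{3}$$

Part (a) is the theorem of Moreira et al., with ties accounted for. Parts (b) and (c) are the improvement. Their truncation bound is $\chi\sigma$ for the value at the single time $s$. By (3), nearly the same quantity bounds the gradient error accumulated over all $t\ge s$. All proofs are in Appendix A.

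### 4.2 Optimality

**Theorem 2 (Lower bounds).** All signals below are centered with $\chi=1$.

1. Fix any prior and any $K$-dimensional space $U$ of centered signals. Consider predictors $u_t=T_tg$, where $g\in U$ depends on $h$ but not on $t$. Their worst-case error is at least $\sigma$. Their squared errors sum to at least $r\sigma^2$ over any orthonormal basis.
2. Let $p_0=\mathcal N(0,I_d)$, $G=I$ and $d>K$. For any time-dependent choice of $K$ features, some $h$ has error at least $\sigma\sqrt{1-K/d}$ for all time-dependent coefficients.
3. For every large $K$, there are a Gaussian prior, a schedule $G$ with $K\le r\le K+1$, and a signal $h$ such that $\mathcal E(u;h)\ge\frac14\sigma\log r$ for all maximizers $f_t$ and all $u_t\in\operatorname{span}(1,f_t)$.
4. For every large $K$, there are a Gaussian prior, a schedule $G$ with $K\le r\le K+2$, and a signal $h$ such that $\mathcal E(u^0;h)\ge\frac14\sigma r^{1/4}$.

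Item 1 describes any bank of $K$ perfectly trained noise-aware regressors. For every prior with $r<\infty$, the self-supervised features match the best such bank exactly on average, and up to a logarithm in the worst case. By item 3, no choice of coefficients can improve (3) in general by more than a factor $2+o(1)$.

### 4.3 Approximate Maximizers

Small, rapid oscillations change gradients while barely changing $J_t$, so inexact features call for a smoothness assumption. Let $\mathcal L_tz=p_t^{-1}\operatorname{div}(p_tG_t\nabla z)$.

**Proposition 3 (Stability without an eigengap).** Let $r<\infty$, and let $f_t$ be smooth features with deficit $\Delta_t=\max J_t-J_t(f_t)$. Suppose that $\|\mathcal L_tT_t\|\le\Lambda_t$ and that $\|\mathcal L_tz\|_{p_t}\le\Lambda_t\|z\|_{p_t}$ on $\operatorname{span}f_t$. Then every $h\in L^2(p_0)$ has approximations $u_t\in\operatorname{span}(1,f_t)$ with
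$$\mathcal E(u;h)\le\sqrt2\,\chi\sigma\big(1+\tfrac12\log(4K+4r)\big)+\chi\Big(3\int_s^\infty\Lambda_t\sqrt{\Delta_t}\,dt\Big)^{1/2}.$$

## 5 From Gradients to Samples

Let $G=I$, $h\ge0$ and $\mathbb Eh=1$. For a label $y$, take $h=p(y\mid\cdot)/p(y)$, so that $\chi^2\le1/p(y)$.

Fix a starting time $t_1>s$. Use reverse time $\theta=t_1-t\in[0,\Theta]$, where $\Theta=t_1-s$. Let $P$ and $Q$ be the laws of the path $Y_\theta=X_{t_1-\theta}$ when $X_0\sim p_0$ and when $X_0\sim hp_0$, respectively. The guided sampler is
$$dY_\theta=(\nabla\log p_t+b_t)(Y_\theta)\,d\theta+dW_\theta,\qquad b_t=\frac{\nabla u_t^a}{u_t^a},\qquad Y_0\sim p_{t_1}.\tag{4}$$
This is the continuous-time form of the label guidance rule of Moreira et al., at the strength prescribed by Bayes' rule.

We do not assume that $u_t^a$ is positive. Set $|b_t|=\infty$ at its zeros, and declare a run a failure if $\int|b_t(Y_\theta)|^2d\theta$ diverges. Let $\hat P$ be the resulting law, with failure as an extra outcome that counts toward the error.

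**Theorem 4 (Sampling error).** Let $r<\infty$ and $N=r+K\log(1+\sigma^{-2})$. Take either
$$a=0,\quad\eta=\chi\sigma\sqrt N,\qquad\text{or}\qquad a=\tfrac\sigma2\log4N,\quad\eta=\chi\sigma\log^24N.$$
If $0<\eta\le1$, then
$$\operatorname{TV}(\hat P,Q)\le C\eta\log(e/\eta)+\tfrac12\chi\,\sigma_{t_1,2}.$$

The last term comes from the unconditional initialization and vanishes as $t_1\to\infty$.

**Proposition 5 (Compact support).** Let $G=I$, $|X_0-\mathbb EX_0|^2\le\rho s$ almost surely, and $K+1\ge\binom{n+d}d$. Then $r\sigma^2\le e^{\rho/2}\sum_{j>n}\rho^j/j!$.

Hence, for a fixed compactly supported prior and fixed $s$, both values of $\eta$ decay faster than every power of $K$.

## 6 Limitations

**Isotropic noise.** Items 3 and 4 of Theorem 2 use anisotropic schedules. We do not know whether the logarithm in (3) is needed when $G=I$. We do not claim that the logarithms in Theorem 4 are optimal.

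**Idealized sampler.** Theorem 4 assumes exact maximizers, population coefficients, the exact unconditional score and continuous time.

## 7 Conclusion

The spectral objective contains no derivatives and treats each noise level separately. Its maximizers nevertheless approximate guidance gradients along the whole reverse process, and the guided sampler approximates the conditional law. Apart from initialization, both errors are governed by the spectrum at the final noise level.

## Appendix A: Theoretical Results

Let $H$ be the centered subspace of $L^2(p_0)$. Let $A_t=T_t^*T_t$ on $H$, with eigenvalues $\lambda_{t,k}=\sigma_{t,k}^2$ for $k\ge2$. For $g\in H$ and for paths $(g_t)$ in $H$, put
$$D_t(g)=\|\nabla T_tg\|_t^2,\qquad [\![g_t]\!]=\Big(\int_s^\infty D_t(g_t)\,dt\Big)^{1/2}.$$

- Appendices A.1 and A.2 establish the energy estimates.
- Appendix A.3 proves Theorem 1 and Proposition 3.
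- Appendix A.4 proves Theorem 2.
- Appendices A.5 and A.6 prove Theorem 4 and Proposition 5.

### A.1 Energy Identities

The function $T_tg$ is the convolution of $gp_0$ with a Gaussian density, divided by $p_t$. It is smooth in $(\Gamma_t,x)$, and $g\mapsto\nabla T_tg(x)$ is bounded for each $x$. Taking Fourier transforms shows that $T_t$ is injective.

By Fatou's lemma, $\sqrt{D_t}$ is a lower semicontinuous seminorm with values in $[0,\infty]$. For the same reason, $t\mapsto D_t(g)$ is lower semicontinuous wherever $G$ is continuous.

Let $(e_k)$ be an orthonormal family. By Parseval's identity at each $x$, the sum $\sum_kD_t(e_k)$ depends only on the closed span of the family. By Cauchy–Schwarz at each $x$,
$$D_t\Big(\sum_k\alpha_kw_ke_k\Big)\le\sum_k\alpha_k^2\cdot\sum_kw_k^2D_t(e_k).\tag{5}$$

**Lemma A.1.** For $t\ge s$ and $g\in H$, we have $\int_t^\infty D_{t'}(g)\,dt'=\langle g,A_tg\rangle$.

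*Proof.* By the Markov property, $T_tg(X_t)$ is a continuous square-integrable martingale in reverse time. Quadratic variation does not depend on the direction of time. By Itô's formula in forward time, its expectation over $[t,t'']$ is $\int_t^{t''}D_{t'}(g)\,dt'$. This integral therefore equals $\|T_tg\|^2-\|T_{t''}g\|^2$.

It remains to show that $\|T_tg\|\to0$ as $t\to\infty$. For bounded $g\in H$ and an independent copy $X_0'$ of $X_0$,
$$\|T_tg\|^2\le2\|g\|_\infty^2\,\mathbb E\operatorname{TV}\big(\mathcal N(X_0,\Gamma_t),\mathcal N(X_0',\Gamma_t)\big)\to0.$$
Density and $\|T_t\|\le1$ give the general case. ∎

Thus $A_t$ decreases with $t$. It is compact for $t\ge s$, and each $\lambda_{t,k}$ is nonincreasing in $t$. A dot denotes the derivative in $t$.

**Lemma A.2.** For almost every $t>s$, every unit eigenvector $\psi$ of $A_t$ with eigenvalue $\lambda_{t,k}$ satisfies $D_t(\psi)\le-\dot\lambda_{t,k}$. If $r<\infty$, equality holds for almost every $t$, and $\int_s^\infty-\dot\lambda_{t,k}\,dt=\lambda_{s,k}$.

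*Proof.* For almost every $t$, the matrix $G$ is continuous at $t$, all eigenvalues are differentiable at $t$, and equal eigenvalues have equal derivatives. The last claim holds because zeros of $\lambda_{\cdot,j}-\lambda_{\cdot,k}$ with nonzero derivative are isolated, and hence countable.

Fix such a $t$. Let $j\ge2$ be least with $\lambda_{t,j}=\lambda_{t,k}$, and let $E=\operatorname{span}(\psi_{t,2},\dots,\psi_{t,j-1},\psi)$. Define $D_t^R$ by restricting the expectation in $D_t$ to $|X_t|\le R$. By Lemma A.1, as $\delta\downarrow0$,
$$\langle g,A_{t-\delta}g\rangle\ge\langle g,A_tg\rangle+\delta D_t^R(g)-o(\delta)\|g\|^2\qquad(g\in E).$$
On $E$, the least eigenvalue of $A_t$ is simple, with eigenvector $\psi$. Finite-dimensional perturbation theory and the max-min principle give
$$\lambda_{t-\delta,j}\ge\lambda_{t,j}+\delta D_t^R(\psi)-o(\delta).$$
So $-\dot\lambda_{t,k}=-\dot\lambda_{t,j}\ge D_t^R(\psi)$. Now let $R\to\infty$.

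For a fixed orthonormal basis $(e_i)$ of $H$,
$$\operatorname{Tr}A_s=\int_s^\infty\sum_iD_t(e_i)\,dt=\int_s^\infty\sum_kD_t(\psi_{t,k})\,dt\le\sum_k\int_s^\infty-\dot\lambda_{t,k}\,dt\le\operatorname{Tr}A_s.$$
If the trace is finite, both inequalities are equalities term by term. ∎

### A.2 Ridge Paths and the Reweighting

For $\varepsilon>0$, let $B_t^\varepsilon=\varepsilon(A_t+\varepsilon)^{-1}$. Let $F_t=\operatorname{sech}(aA_t^{-1/2})$.

**Lemma A.3.** For $g\in H$, we have $[\![B_t^\varepsilon g]\!]\le\sqrt\varepsilon\,\|g\|$ and $[\![(I-F_t)g]\!]\le a\|g\|$.

*Proof.* The function
$$\Phi(t)=\min_{z\in H}\big\{\langle z,A_tz\rangle+\varepsilon\|z-g\|^2\big\}$$
is nonincreasing, with values in $[0,\varepsilon\|g\|^2]$. The minimizer is $z_t=B_t^\varepsilon g$. Using $z_t$ as a competitor at time $t+\delta$ gives
$$\Phi(t)-\Phi(t+\delta)\ge\int_t^{t+\delta}D_{t'}(z_t)\,dt'.$$
By lower semicontinuity in time, $-\dot\Phi(t)\ge D_t(z_t)$ almost everywhere. Integrating proves the first bound.

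For the second, we may assume $a>0$. Put $\omega_j=\pi(j+\frac12)$ and $\varepsilon_j=a^2/\omega_j^2$. The partial fraction expansion $\operatorname{sech}y=\sum_{j\ge0}(-1)^j2\omega_j/(\omega_j^2+y^2)$ gives
$$1-\operatorname{sech}y=\sum_{j\ge0}(-1)^j\frac2{\omega_j}\,\frac{y^2}{\omega_j^2+y^2}.$$
The terms alternate and decrease in size, so the partial sums are uniformly bounded. Substituting $y^2=a^2/\lambda$, we obtain the strongly convergent series
$$I-F_t=\sum_{j\ge0}(-1)^j\frac2{\omega_j}B_t^{\varepsilon_j}.\tag{6}$$
Minkowski's inequality, lower semicontinuity of $D_t$ and Fatou's lemma now give
$$[\![(I-F_t)g]\!]\le2a\|g\|\sum_{j\ge0}\omega_j^{-2}=a\|g\|.\qquad∎$$

### A.3 The Variational Characterization

**Proof of Theorem 1.** (a) Whitening preserves $J_t$, and for whitened $f$ we have $J_t(f)=\sum_i\|T_t^*f_i\|^2$. Let $P_f$ be the orthogonal projection onto $\operatorname{span}f$, and put $\mu_k=\|P_f\phi_{t,k}\|^2\in[0,1]$. Then $J_t(f)=\sum_{k\ge2}\lambda_{t,k}\mu_k$ and $\sum_{k\ge2}\mu_k\le K$. With $\lambda=\lambda_{t,K+2}>0$,
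$$\sum_{k=2}^{K+1}\lambda_{t,k}-J_t(f)=\sum_{k=2}^{K+1}(\lambda_{t,k}-\lambda)(1-\mu_k)+\sum_{k\ge K+2}(\lambda-\lambda_{t,k})\mu_k+\lambda\Big(K-\sum_{k\ge2}\mu_k\Big).\tag{7}$$
Every term on the right is nonnegative. They all vanish exactly when $\operatorname{span}f$ contains each centered $\phi_{t,k}$ with $\lambda_{t,k}>\lambda$ and lies in the span of those with $\lambda_{t,k}\ge\lambda$. This proves (a).

(b) Since $\sigma_{t,k}^2\|\nabla\phi_{t,k}\|_t^2=D_t(\psi_{t,k})$, the first identity follows from Lemma A.2. Let $\Pi_t^\perp$ be the projection onto the closed span of $\{\psi_{t,k}\}_{k\ge K+2}$. Since $c_{t,k}=\sigma_{t,k}\langle h,\psi_{t,k}\rangle$,
$$T_th-u_t^a=T_t\big[(I-F_t)\bar h+\Pi_t^\perp F_t\bar h\big].\tag{8}$$
For $a=0$ we have $F_t=I$. Parseval's identity gives $\sum_iD_t(\Pi_t^\perp e_i)=\sum_{k\ge K+2}D_t(\psi_{t,k})$, which integrates to $r\sigma^2$ by Lemma A.2.

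(c) By Lemma A.3, the first term of (8) contributes at most $a\chi$. For the second, combine (5), Lemma A.2 and $\sigma_{t,k}\le\sigma_{s,k}$:
$$[\![\Pi_t^\perp F_t\bar h]\!]^2\le\chi^2\sum_{k\ge K+2}\operatorname{sech}^2\frac a{\sigma_{s,k}}\int_s^\infty-\dot\lambda_{t,k}\,dt.$$
Each integral is at most $\sigma_{s,k}^2$, which proves (2). For $a=\frac\sigma2\log4r$, each hyperbolic secant in (2) is at most $2e^{-a/\sigma}=r^{-1/2}$. This gives (3). ∎

**Proof of Proposition 3.** Take $a=\frac\sigma{\sqrt2}\log(4K+4r)$ and $g_t=\mathbf 1\{A_t\ge2\sigma^2\}F_t\bar h$. The argument for (c) gives
$$[\![\bar h-g_t]\!]\le a\chi+\chi\operatorname{sech}\Big(\frac a{\sqrt2\sigma}\Big)\Big(\sum_{k\ge2}\min(\lambda_{s,k},2\sigma^2)\Big)^{1/2}\le\chi(a+\sqrt2\sigma).$$
Set $u_t=\mathbb Eh+P_{f_t}T_tg_t$ and $z_t=(I-P_{f_t})T_tg_t$. Then $T_th-u_t=T_t(\bar h-g_t)+z_t$.

If $\lambda_{t,k}\ge2\sigma^2$, then $k\le K+1$ and $\lambda_{t,k}\le2(\lambda_{t,k}-\lambda_{t,K+2})$. By Cauchy–Schwarz and (7),
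$$\|z_t\|_{p_t}^2\le\chi^2\sum_{k\ge2:\ \lambda_{t,k}\ge2\sigma^2}\lambda_{t,k}(1-\mu_k)\le2\chi^2\Delta_t.$$
Also $\|\mathcal L_tz_t\|_{p_t}\le2\Lambda_t\chi$. Integration by parts, using cutoffs whose gradients tend uniformly to zero, gives
$$\|\nabla z_t\|_t^2\le\|z_t\|_{p_t}\|\mathcal L_tz_t\|_{p_t}\le3\chi^2\Lambda_t\sqrt{\Delta_t}.$$
The triangle inequality finishes the proof. ∎

### A.4 Lower Bounds

**Item 1.** By Lemma A.1, the error equals $\|T_s(h-g)\|$. This is at least the distance from $T_sh$ to the $K$-dimensional space $T_sU$. Both claims follow from the Eckart–Young theorem.

**Item 2.** For the coordinate signals, $\nabla T_tx_i=e_i/(1+t)$. These $d$ vector fields are orthogonal, so their squared distances to any $K$-dimensional space sum to at least $(d-K)/(1+t)^2$. Integrate over $t\ge s$, average over $i$, and use $\sigma^2=1/(1+s)$.

**Realizing a matrix path.** Let $p_0=\mathcal N(0,I_d)$, and identify linear signals with vectors. Take a finite increasing chain of positive definite matrices. Let $\mathbf M(t)$ start at the largest one at $t=s$, run down the chain piecewise linearly, and then decay exponentially to zero. For small $\delta>0$, set
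$$\Gamma_t=(\delta\mathbf M(t))^{-1}-I\quad(t\ge s),\qquad \Gamma_t=(t/s)\Gamma_s\quad(t<s).$$
This is an admissible schedule. On linear signals, $A_t=\delta\mathbf M(t)$ and $D_t(g)=-\delta\,g^\top\dot{\mathbf M}(t)g$.

By Mehler's formula, the remaining eigenvalues of $A_t$ are products of at least two eigenvalues of $\delta\mathbf M(t)$, and their sum is $O(\delta^2)$. So for small enough $\delta$, the leading $d$ eigenfunctions are linear along the whole chain. In both constructions below, $K=n$.

**Item 3.** In $\mathbb R^n$, let $P_j$ project onto the first $j$ coordinates, and let $v_j=\sum_{i>j}e_i/(i-j)$. On $\mathbb R^n\oplus\mathbb R^n$, for $1\le j\le n$, define
$$\mathbf M_j^+=\Big[\gamma_jP_j+P_j^\perp\Big(\frac jnI+\sum_{i\le j}v_iv_i^\top\Big)P_j^\perp\Big]\oplus11I_n,\qquad \mathbf M_j^-=\mathbf M_j^+-v_jv_j^\top.$$
The compression of $\mathbf M_{j+1}^--\mathbf M_j^+$ to the range of $P_{j+1}^\perp$ is $I/n$. By a Schur complement, we can therefore choose $11<\gamma_1<\gamma_2<\cdots$ so that $\mathbf M_1^-\preceq\mathbf M_1^+\preceq\mathbf M_2^-\preceq\cdots\preceq\mathbf M_n^+$.

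After reversing its columns, $(1/(k-i))_{k>j\ge i}$ is a submatrix of the Hilbert matrix, which has norm $\pi$. Hence the block of $\mathbf M_j^+$ on the range of $P_j^\perp$ has norm at most $1+\pi^2<11$. Between $\mathbf M_j^-$ and $\mathbf M_j^+$, every leading $n$-dimensional eigenspace is thus orthogonal to $v_j$. This segment contributes $\delta\langle v_j,h\rangle^2$ to $\mathcal E^2$, whatever the coefficients.

For $h=n^{-1/2}(e_1+\dots+e_n)$, we obtain
$$\mathcal E(u;h)^2\ge\frac\delta n\sum_{m=1}^{n-1}\Big(\sum_{i=1}^m\frac1i\Big)^2=(1+o(1))\,\delta\log^2n.$$
At time $s$, we have $\sigma^2=11\delta$ and $n\le r\le n+1$. Since $1/\sqrt{11}>1/4$, the claim follows.

**Item 4.** Index the coordinates of $\mathbb R^{n+1}$ from $0$ to $n$. Let $h=e_0$, $c=n^{-1/2}$ and $y_j=3+2j/n$. For $1\le j\le n$ and $|y-y_j|\le c$, define
$$\mathbf M_j(y)=\big[\operatorname{diag}(y_j,10,\dots,10,y,1,\dots,1)+c(e_0e_j^\top+e_je_0^\top)\big]\oplus y_jI_n,$$
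where $y$ is in position $j$. These matrices increase with $y$. They form an increasing chain because
$$\mathbf M_{j+1}(y_{j+1}-c)-\mathbf M_j(y_j+c)\succeq(ce_0-e_j)^{\otimes2}+(ce_0+e_{j+1})^{\otimes2}.$$

The block of $\mathbf M_j(y)$ on $(e_0,e_j)$ has one eigenvalue above $y_j$ and one below. In total, exactly $j\le n$ eigenvalues exceed $y_j$, and $n$ equal it. So truncation keeps the upper eigenvector of the block and discards the lower one. Consequently,
$$\langle\Pi_t^\perp e_0,e_j\rangle^2=\frac{c^2}{(y-y_j)^2+4c^2}\ge\frac15.$$
Integrating over $y$ and summing over $j$ gives $\mathcal E(u^0;h)^2\ge2\delta\sqrt n/5$. At time $s$, we have $\sigma^2=5\delta$ and $n\le r\le n+2$. Since $\sqrt2/5>1/4$, the claim follows. ∎

### A.5 Maximal Inequalities

Assume $G=I$ and $r<\infty$. Under $P$, time reversal gives $dY_\theta=\nabla\log p_t(Y_\theta)\,d\theta+dW_\theta$ for a Brownian motion $W$. In this subsection we index $A$ and $B=B^\varepsilon$ by $\theta$, so that $A_\theta$ increases and $B_\theta$ decreases.

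Let $\kappa_t(x)\in H$ be the function $x_0\mapsto p_t(x\mid x_0)/p_t(x)-1$. It is a smooth $H$-valued function of $(t,x)$, and $\langle\kappa_t(x),g\rangle=T_tg(x)$ for $g\in H$. Hence $Z_\theta=\kappa_t(Y_\theta)$ is a continuous square-integrable $H$-valued martingale with covariance $A_\theta$. It satisfies
$$dZ=\sum_i\partial_i\kappa\,dW^i,\qquad \frac{dA}{d\theta}=\sum_i\mathbb E[\partial_i\kappa\otimes\partial_i\kappa].$$
The trace of this derivative is integrable, so $A$ is absolutely continuous in trace norm.

**Lemma A.4.** Let $\nu=\nu(\varepsilon)=\sum_{k\ge2}\log(1+\lambda_{s,k}/\varepsilon)$ and $U_\theta^\varepsilon=\langle Z_\theta,B_\theta Z_\theta\rangle$. For every $g\in H$,
$$\mathbb E\sup_\theta U_\theta^\varepsilon\le C\varepsilon\nu,\qquad \mathbb E\sup_\theta\langle Z_\theta,B_\theta g\rangle^2\le C\varepsilon\log^2(2+\nu)\,\|g\|^2.$$

*Proof.* Write $U=U^\varepsilon$ and $\ell_\theta=\log\det(I+A_\theta/\varepsilon)\in[0,\nu]$.

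*First bound.* Put $V=U_0+\int_0^\Theta\sum_i\langle\partial_i\kappa,B\,\partial_i\kappa\rangle\,d\theta$. Then
$$\mathbb EV=\operatorname{Tr}(B_0A_0)+\varepsilon(\ell_\Theta-\ell_0)\le\varepsilon\nu,$$
because $x/(1+x)\le\log(1+x)$. Since $B$ decreases, Itô's formula gives $U_\theta\le V+2\int_0^\theta\langle BZ,dZ\rangle$. The stochastic integral has quadratic variation at most $V\sup U$. By the Burkholder–Davis–Gundy inequality,
$$\mathbb E\sup U\le\mathbb EV+C(\mathbb EV\cdot\mathbb E\sup U)^{1/2}.$$
The left side is finite by Doob's inequality, since $U\le\|Z\|^2$. The first bound follows.

*Increments.* Let $\|g\|=1$, $g_\theta=B_\theta g$ and $R_\theta=\langle Z_\theta,g_\theta\rangle$. For $\theta\le\theta'$,
$$\mathbb E(R_{\theta'}-R_\theta)^2=\langle g_{\theta'},A_{\theta'}g_{\theta'}\rangle-2\langle g_{\theta'},A_\theta g_\theta\rangle+\langle g_\theta,A_\theta g_\theta\rangle.$$
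Add $\varepsilon\|g_{\theta'}-g_\theta\|^2$ to the right side and use $(A_\theta+\varepsilon)g_\theta=\varepsilon g$. This gives
$$\mathbb E(R_{\theta'}-R_\theta)^2\le\varepsilon\langle g,(B_\theta-B_{\theta'})g\rangle.\tag{9}$$
These bounds sum to at most $\varepsilon$ over any partition. Also $\mathbb ER_0^2\le\varepsilon$.

*Grid points.* Let $n=2^m$ be the least power of two that is at least $\max(1,\nu^{3/2})$. Choose $0=\theta_0\le\dots\le\theta_n=\Theta$ so that $\ell$ increases by at most $\nu/n$ on each interval. Each $R_{\theta_i}-R_0$ is a sum of at most one increment from each of $m+1$ dyadic levels. By (9),
$$\big\|\max_i|R_{\theta_i}|\big\|_{L^2(P)}\le(m+2)\sqrt\varepsilon.$$

*Between grid points.* For $\theta\in[\theta_{i-1},\theta_i]$,
$$R_\theta=R_{\theta_i}+\langle Z_\theta-Z_{\theta_i},g_{\theta_i}\rangle+\langle Z_\theta,(B_\theta-B_{\theta_i})g\rangle.$$
By Doob's inequality, the supremum of the absolute value of the middle term has second moment at most
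$$16\,\mathbb E\langle Z_{\theta_i}-Z_{\theta_{i-1}},g_{\theta_i}\rangle^2\le16\,\mathbb E(R_{\theta_i}-R_{\theta_{i-1}})^2.$$
The inequality holds because a martingale increment is orthogonal to the past. Summing over $i$ gives at most $16\varepsilon$.

For the last term, $B_\theta^{-1/2}B_{\theta_i}B_\theta^{-1/2}\preceq I$ has determinant at least $e^{-\nu/n}$. Its eigenvalues are therefore at least $1-\nu/n$, so $0\preceq B_\theta-B_{\theta_i}\preceq(\nu/n)B_\theta$. By Cauchy–Schwarz, the last term is at most $(\nu/n)\sqrt{U_\theta}$ in absolute value. By the first bound and the choice of $n$, its supremum has $L^2$ norm at most $C\sqrt\varepsilon$. Adding the three contributions proves the second bound. ∎

### A.6 Sampling Error

**Proof of Theorem 4.** Let $M_\theta=T_th(Y_\theta)>0$ and $v_\theta=\nabla T_th(Y_\theta)$. Then $dQ/dP=M_\Theta$, and $dM=v\cdot dW$ under $P$. Denote the value and gradient errors by
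$$R_\theta=M_\theta-u_t^a(Y_\theta),\qquad q_\theta=v_\theta-\nabla u_t^a(Y_\theta).$$

*Step 1: error bounds.* We construct a continuous, adapted, nondecreasing process $S\ge\eta$ such that
$$|R_\theta|\le S_\theta,\qquad \mathbb E_PS_\Theta^2+\mathbb E_P\int_0^\Theta|q|^2d\theta\le C\eta^2.\tag{10}$$
The bound on $q$ follows from (2) and $r\le N$. On the range of $\Pi_t^\perp$ we have $B^{\sigma^2}\succeq\frac12I$. So (6) and (8) give
$$|R_\theta|\le\sum_{j\ge0}\frac2{\omega_j}\big|\langle Z_\theta,B_\theta^{\varepsilon_j}\bar h\rangle\big|+\chi\operatorname{sech}(a/\sigma)\sqrt{2U_\theta^{\sigma^2}},$$
where the series is absent if $a=0$. Define $S$ by replacing each term with its running supremum and adding $\eta$.

Since $\nu(\sigma^2)\le N$, Lemma A.4 bounds the $L^2$ norm of the last supremum by $C\chi\sigma\sqrt N\operatorname{sech}(a/\sigma)\le C\eta$. If $a>0$, then $a\ge\sigma/2$, and concavity of the logarithm gives $\nu(\varepsilon_j)\le4\omega_j^2N$. By Lemma A.4, the $L^2$ norms of the suprema in the series sum to at most
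$$C\chi a\sum_j\omega_j^{-2}\log(2+4\omega_j^2N)\le C\eta.$$
In particular, the series converges uniformly almost surely, so $S$ is continuous. This proves (10).

*Step 2: stopping.* Let $\zeta$ be the first time at which $M\le2S$, with $\zeta=\infty$ if there is none. Then
$$Q(\zeta\le\Theta)=\mathbb E_P[M_\zeta;\ \zeta\le\Theta]\le2\,\mathbb E_PS_\Theta\le C\eta.\tag{11}$$
Before $\zeta$, we have $u^a=M-R\ge M/2$ and $b-v/M=(vR/M-q)/u^a$. So the stopped drift error $\beta=(b-v/M)\mathbf 1_{\theta<\zeta}$ satisfies
$$|\beta|^2\le8|q|^2/M^2+8S^2|v|^2/M^4.\tag{12}$$

*Step 3: a weighted energy estimate.* Let $m_\theta=\min(1,\min_{\theta'\le\theta}M_{\theta'})$ and $l=\log(e/\eta)$. On $\{\zeta>0\}$, the process
$$\Psi=\log(m/\eta)+1-m/M$$
stays in $[0,l]$ up to time $\zeta\wedge\Theta$. Since $dm$ is supported on $\{m=M\}$, Itô's formula gives
$$d\Psi=\frac m{M^2}\,v\cdot dW-\frac{m|v|^2}{M^3}\,d\theta.$$
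Apply the product rule to the nonnegative process $S^2\Psi$ and localize. This yields
$$\mathbb E_P\int_0^{\zeta\wedge\Theta}S^2\frac{m|v|^2}{M^3}\,d\theta\le l\,\mathbb E_PS_\Theta^2.$$
Together with (10), (12) and $m\le M$, this gives
$$\mathbb E_Q\int_0^\Theta m|\beta|^2d\theta=\mathbb E_P\int_0^\Theta Mm|\beta|^2d\theta\le C\eta^2l.$$
Optional stopping gives $Q(m_\Theta\le x)\le x$ for $0<x<1$. Hence $\mathbb E_Q[1/(m_\Theta\vee\eta)]\le l$. Let $\mathcal I=\int_0^\Theta|\beta|^2d\theta$. Since $m_\theta\ge m_\Theta\vee\eta$ before $\zeta$, Cauchy–Schwarz gives
$$\mathbb E_Q\sqrt{\mathcal I}\le C\eta l.\tag{13}$$

*Step 4: change of measure.* Apply Girsanov's theorem up to the time at which $\int|b|^2$ reaches $n$, and let $n\to\infty$. The unguided equation has a smooth drift and hence a unique solution. The successful runs of (4) therefore have density
$$L=\exp\Big(\int_0^\Theta b\cdot dW-\frac12\int_0^\Theta|b|^2d\theta\Big)$$
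with respect to $P$, where $L=0$ if the second integral diverges. Thus $\operatorname{TV}(\hat P,Q)=\mathbb E_Q(1-L/M_\Theta)_+$.

Under $Q$, the process $W^Q=W-\int v/M\,d\theta$ is a Brownian motion. On $\{\zeta>\Theta\}$,
$$L/M_\Theta=M_0^{-1}e^{\xi-\mathcal I/2},\qquad \xi=\int_0^\Theta\beta\cdot dW^Q.$$
For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$. Also $(1-e^{\xi-\mathcal I/2})_+\le|\xi|+\sqrt{\mathcal I}$. Therefore
$$\operatorname{TV}(\hat P,Q)\le Q(\zeta\le\Theta)+\mathbb E_P(M_0-1)_++\mathbb E_Q|\xi|+\mathbb E_Q\sqrt{\mathcal I}.$$
The second term equals $\frac12\mathbb E_P|M_0-1|\le\frac12\chi\sigma_{t_1,2}$. The Burkholder–Davis–Gundy inequality gives $\mathbb E_Q|\xi|\le C\,\mathbb E_Q\sqrt{\mathcal I}$. Now (11) and (13) finish the proof. ∎

**Proof of Proposition 5.** We follow the Hermite argument used for moment matching by Wu and Yang (2020). Translate and rescale so that $\mathbb EX_0=0$ and $s=1$. Let $w$ be the ratio of $p_1$ to the standard Gaussian density. Jensen's inequality gives $w\ge e^{-\rho/2}$. The kernel of $T_1$ is
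$$w(x)^{-1}\sum_\alpha\frac{\mathrm{He}_\alpha(x)\,x_0^\alpha}{\alpha!}.$$
The terms with $|\alpha|\le n$ define an operator of rank at most $\binom{n+d}d\le K+1$. By orthogonality of the Hermite polynomials, the remainder has squared Hilbert–Schmidt norm at most $e^{\rho/2}\,\mathbb E\sum_{j>n}|X_0|^{2j}/j!$. The Eckart–Young theorem gives the claim. ∎
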